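# SINGULARLY PERTURBED MARKOV DECISION PROCESSES: THE SAMPLE COMPLEXITY OF EACH TIMESCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation removes the ill conditioning of a Markov decision process with fast and slow transitions. We determine how much any algorithm can gain from this structure when the transition probabilities are unknown and each timescale has its own simulator. Suppose that there are $k$ timescales and that their mixing times are bounded uniformly over policies. We show that the number of samples needed at a timescale is governed by a product over that timescale and all slower ones. Each factor is the smaller of a mixing time and a scale ratio. Our upper and lower bounds agree up to a logarithm and a factor $C^k$, provided that the tolerance is small, there are at least $2k$ states, and each factor is at least 8. For fixed finite mixing times they stay bounded as the scales separate, but they can grow exponentially with $k$. For two timescales and sufficiently many states and actions, we also find the complexity when the fast blocks have bounded diameter instead of bounded mixing time. The slow horizon then enters with exponent $3/2$ instead of $1$.

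**Key words.** Markov decision processes, singular perturbation, sample complexity, minimax lower bounds

**AMS subject classifications.** 90C40, 93C70, 68Q32

## 1. Introduction.

Many controlled systems are driven by random mechanisms that act at very different speeds. Singular perturbation theory replaces such a system by a coarse model in which each rapidly mixing block of states becomes one state [14]. Ho and Parpas [5] asked what this reduction is worth computationally. For a Markov decision process (MDP) with generator $\hat Q/\epsilon+W$, they found that the main gain is the removal of $1/\epsilon$ from the iteration count, and that the smaller state space matters less. Their analysis assumes known transition rates. They leave simulation-based methods aside, and they regard the passage to more than two timescales as routine.

This paper determines how far their conclusions carry over to simulation. We give the algorithm one simulator for each timescale. Such access is natural when the mechanisms are physically distinct, like the two machines in the manufacturing example of [5]. It is also what nested simulation methods in chemical kinetics use [4].

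Consider $N$ states, $L\ge2$ actions, and values normalized to $[0,1]$. Let $r_1,\dots,r_k$ be the jump rates and $r_{k+1}$ the discount rate, with $r_j\ge2r_{j+1}$. Let $\tau_j$ bound the mixing time at level $j$ for all policies, measured in jumps of that level. We show that a $\delta$-optimal policy costs about

$$\frac{NLH_j}{\delta^2}\ \text{ samples at level } j,\qquad H_j=\prod_{i=j}^k\min\Big\{\tau_i,\frac{r_i}{r_{i+1}}\Big\}.\tag{1.1}$$

One algorithm attains (1.1) at all levels simultaneously, up to a factor $C^k$ and a logarithm that involves the rates only through $H_1$. No algorithm improves on (1.1) by more than $O(4^k)$ at any level, even if it is told all the other levels exactly. This lower bound assumes that $\delta$ is below an absolute constant, that $N\ge2k$, and that the factors of $H_1$ are at least 8.

Thus $1/\epsilon$ can be removed entirely. The factor $N$ remains even when the coarse model has two states, and additional timescales have a multiplicative price.

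Our second result concerns the two timescales of [5]. Take the discount rate to be one and write $r=r_1$, $w=r_2$, $\tau=\tau_1$. Suppose that the controller can steer between any two states of a block in $D$ fast jumps on average. Then the coefficient of $NL/\delta^2$ for the fast simulator is, up to a logarithm,

$$\min\{r,\ \tau w,\ Dw^{3/2}\}.\tag{1.2}$$

Here the lower bound assumes small $\delta$, $w\ge16$, $L\ge3$, and $N\ge5\sqrt w$.

The case of one timescale is well understood. Up to logarithms, the complexity is $NLr/\delta^2$ in general [1, 3, 9]. The factor $r$ can be replaced by a mixing time [7, 12], or by the diameter or the bias span [15, 17]. For $k=1$, (1.1) restates known bounds. In that theory the mixing time and the diameter give the same rate, and (1.2) shows that this ends at two timescales. These works use a single simulator for the whole process, which we show must cost order $1/\epsilon$. Wang and Jiang [13] approximate fast–slow problems by freezing the slow state, and Pla et al. [11] treat a different two-component model with exogenous contexts. We know of no earlier minimax bounds for individual timescales.

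Section 2 defines the model. Section 3 proves the main tool, an inequality that divides the variance of the value process among the timescales. Section 4 gives the algorithm and its complexity, and section 5 gives the lower bound. Section 6 proves (1.2), and section 7 lists what remains open.

## 2. Multiscale Markov decision processes.

**2.1. The model.** There are $N$ states, each with $L$ actions, and a cost $G(x,a)\in[0,1]$. There are $k$ nested partitions of the state space, so that each *level-$j$ block* is contained in a level-$(j+1)$ block. Blocks may differ in size. The transition law $P_j(\cdot\mid x,a)$ is supported in the level-$j$ block of $x$.

A policy $u$ assigns an action to each state. We suppress it from the notation when it is fixed, and put

$$A_j=r_j(P_j-I),\qquad Q_j=A_1+\dots+A_j,\qquad Q=Q_k.$$

The process has generator $Q$ and discount rate $\rho=r_{k+1}$. The normalized value of $u$ is $v^u=\rho(\rho-Q)^{-1}G$, and $v^\star=\min_uv^u$. A policy is *$\delta$-optimal* if $v^u\le v^\star+\delta$ at every state. The rows of $\rho(\rho-Q)^{-1}$ are probability measures, called *occupation measures*. Only ratios of rates matter, so we take $\rho=1$ except in section 3.

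**2.2. Model assumptions.** We assume throughout that $r_j\ge2r_{j+1}$ for $1\le j\le k$, and that the following holds with given $\tau_j\in[2,\infty]$.

*Assumption 1.* If $\tau_j<\infty$, then under every policy any two rows of $\exp\big((\tau_j/r_j)Q_j\big)$ indexed by states of the same level-$j$ block are within total variation distance $1/2$.

Put $h_j=\min\{\tau_j,r_j/r_{j+1}\}$ and $H_j=h_j\cdots h_k$.

The model of [5] is the case $k=2$, $\tau_2=\infty$, with $A_1=\hat Q/\epsilon$ and $A_2=W$. Its weak irreducibility assumption says that $\tau_1$ can be taken finite. There $r=r_1$ is proportional to $1/\epsilon$, while $w=r_2$ and $\tau=\tau_1$ do not depend on $\epsilon$. In this case $H_2=w$ and $H_1=\min\{r,\tau w\}$.

**2.3. Simulators and notation.** An algorithm knows the costs, the partitions, and the numbers $r_j,\tau_j$. A call to simulator $j$ at $(x,a)$ returns an independent draw from $P_j(\cdot\mid x,a)$. Calls may be adaptive and randomized. An algorithm is *$\delta$-correct* on a class of models if, on each of them, it returns a $\delta$-optimal policy with probability at least $9/10$.

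For a function $v$, let $\omega_j(v)$ be the largest difference between its values within one level-$j$ block. Define

$$S_j(v)=r_j\omega_j(v),\qquad \Gamma_jv(x)=\sum_yP_j(y\mid x)\,(v(y)-v(x))^2.$$

Then

$$r_j\Gamma_jv=A_j(v^2)-2vA_jv,\qquad |A_jv|\le r_j\sqrt{\Gamma_jv}\le S_j(v).\tag{2.1}$$

We write $\|f\|_\nu=\nu(f^2)^{1/2}$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

## 3. Variance across timescales.

Fix a policy and one of its occupation measures $\nu$. For a function $v$, put

$$V_j=\sum_{i\le j}r_i\,\nu(\Gamma_iv).$$

The total variance argument of [3] bounds $V_k$. We need to show that the fast levels receive only a small share of it. The first lemma does not use Assumption 1.

**Lemma 3.1.** *For every $f\ge0$ we have $\nu(Q_jf)\le2r_{j+1}\nu(f)$. If $v-\psi$ is constant on each level-$j$ block, then*

$$V_j\le2r_{j+1}\|\psi\|_\nu^2+2\|\psi\|_\nu\|Q_jv\|_\nu.\tag{3.1}$$

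*Proof.* If $x$ is the initial state, then $\nu(Qf)=\rho(\nu(f)-f(x))\le\rho\nu(f)$. Also $-A_if\le r_if$. The first claim follows because $r_{j+1}+\dots+r_{k+1}\le2r_{j+1}$.

For $i\le j$ we have $\Gamma_i\psi=\Gamma_iv$ and $A_i\psi=A_iv$. Hence (2.1) gives $V_j=\nu(Q_j\psi^2)-2\nu(\psi Q_jv)$, which implies (3.1). □

For a stationary chain, the asymptotic variance of an observable is at most a constant times its variance times the mixing time; see [10]. The measure $\nu$ is not stationary for $Q_j$, but Lemma 3.1 shows that it grows slowly under $Q_j$. This is enough.

**Lemma 3.2.** *For every function $v$ and every $j$,*

$$r_j\big\|\sqrt{\Gamma_jv}\big\|_\nu\le C_0^k\sqrt{H_j}\,\big(\rho\,\omega_k(v)+\|Qv\|_\nu\big).$$

*Proof.* Let $Z=\rho\,\omega_k(v)+\|Qv\|_\nu$. Put $E_j=r_jV_j$ for $j\le k$ and $E_{k+1}=2Z^2$. Apply (3.1) at level $k$, with $\psi$ equal to $v$ minus its minimum on each block. This gives $\rho V_k\le2Z^2$. Since $V_j$ is nondecreasing in $j$,

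$$E_j\le(r_j/r_{j+1})E_{j+1},\qquad 1\le j\le k.\tag{3.2}$$

Suppose now that $8\tau_j\le r_j/r_{j+1}$. Put $t=\tau_j/r_j$ and $M=e^{tQ_j}$, so that $r_{j+1}t\le1/8$. Lemma 3.1 and Gronwall's inequality give

$$\nu e^{sQ_j}\le e^{2r_{j+1}s}\nu,\qquad s\ge0.\tag{3.3}$$

Let $f=v-Mv=-\int_0^te^{sQ_j}Q_jv\,ds$. By Jensen's inequality and (3.3), $\|f\|_\nu\le e^{1/8}t\|Q_jv\|_\nu$.

By Assumption 1, rows of $M^l$ in the same block are within total variation distance $2^{-l}$. Thus every row of $M^l-M^{l+1}$ has absolute sum at most $2^{1-l}$. The Cauchy–Schwarz inequality and (3.3) yield

$$\|(M^l-M^{l+1})f\|_\nu^2\le2^{1-l}\,\nu\big((M^l+M^{l+1})f^2\big)\le4e^{1/4}\big(e^{1/4}/2\big)^l\|f\|_\nu^2.$$

The limit $\Pi=\lim M^l$ maps every function to one that is constant on level-$j$ blocks, and $\Pi f=0$. Therefore

$$\psi:=v-\Pi v=\sum_{l\ge0}M^lf=\sum_{l\ge0}(l+1)(M^l-M^{l+1})f.$$

Since $e^{1/4}<2$, we get $\|\psi\|_\nu\le Ct\|Q_jv\|_\nu$. Substitution in (3.1) gives

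$$E_j\le C\tau_j\|Q_jv\|_\nu^2.\tag{3.4}$$

By (2.1), $\|A_iv\|_\nu^2\le r_i^2\nu(\Gamma_iv)\le E_i$. Hence $\|Q_jv\|_\nu\le\sigma_{j+1}$, where $\sigma_j=\sum_{i=j}^{k+1}\sqrt{E_i}$. Use (3.4) when $8\tau_j\le r_j/r_{j+1}$, and (3.2) otherwise. In both cases $E_j\le Ch_j\sigma_{j+1}^2$, and so $\sigma_j\le C\sqrt{h_j}\,\sigma_{j+1}$. Iterating from $\sigma_{k+1}=\sqrt2Z$ proves the lemma. □

## 4. The empirical multiscale model.

**4.1. The algorithm.** We estimate each level separately and keep the true rates. No limit in $\epsilon$ is taken, so there is no aggregation error. As in the anchored method of Zurek and Chen [16], we add a small probability of moving to a reference state. Here we do so in every block of every level.

**Algorithm 1.**

- Choose a reference state in every block of every level.
- For each $j,x,a$, draw $n_j$ samples from $P_j(\cdot\mid x,a)$. Append one copy of the reference state of the level-$j$ block of $x$.
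- Let $\tilde P_j(\cdot\mid x,a)$ be the empirical law of these $n_j+1$ points.
- Return an optimal policy $\tilde u$ of the model with kernels $\tilde P_j$.

A tilde marks quantities of the empirical model. Put $n=\max_jn_j$, assume $n\ge2$, and let $U=2(2n+3)^k$.

**4.2. Concentration.** The reference states provide a crude estimate that is free of the rates. It keeps $\log(1/\epsilon)$ out of the final bound.

**Lemma 4.1.** *Let $Q'=\sum_jr_j(P_j'-I)$, where each row of $P'_j$ stays in its level-$j$ block and gives mass at least $1/(n+1)$ to the reference state. If $v-Q'v=f$, then $\sum_jS_j(v)\le U\|f\|_\infty$.*

*Proof.* Choose a block attaining $\omega_j(v)$, and let $x$ and $y$ maximize and minimize $v$ on it. Every term of $Q_j'v(x)$ is nonpositive, and every term of $Q_j'v(y)$ is nonnegative. Keeping only the jumps to the reference state gives $Q_j'v(y)-Q_j'v(x)\ge S_j(v)/(n+1)$. Since $\|v\|_\infty\le\|f\|_\infty$,

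$$S_j(v)\le2(n+1)\Big(2\|f\|_\infty+\sum_{i>j}S_i(v)\Big).$$

Downward induction on $j$ completes the proof. □

The next proof adapts the leave-one-out construction of Agarwal, Kakade, and Yang [1].

**Lemma 4.2.** *Let $\beta\in(0,1/2]$ and $s=Ck\log(NLn/\beta)$ with $C$ large enough. Suppose that $\eta_j:=3\sqrt{s/n_j}\le1$ for all $j$. Fix an optimal policy $u^\star$ and at most $N+1$ deterministic functions. With probability at least $1-\beta$, each of these functions, as well as $\tilde v^{\tilde u}$ and $\tilde v^{u^\star}$, satisfies*

$$|(\tilde A_j-A_j)v|\le\eta_jr_j\sqrt{\min\{\Gamma_jv,\tilde\Gamma_jv\}}+\eta_j^2\big(S_j(v)+1\big)\tag{4.1}$$

*at every level, state, and action.*

*Proof.* Fix $j,x,a$ and put $\theta=\sqrt{s/n_j}$. Let $f$ be independent of the samples at $x$. Bernstein's inequality, with the appended point accounted for, gives

$$|(\tilde P_j-P_j)f|\le\theta\sqrt{2\operatorname{Var}_{P_j}f}+2\theta^2\omega_j(f)$$

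with probability at least $1-2e^{-s}$. Apply this to $f=v$ and to $f=(v-v(x))^2$. The second application gives $\Gamma_jv\le2\tilde\Gamma_jv+6\theta^2\omega_j(v)^2$. The first then gives

$$|(\tilde P_j-P_j)v|\le2\theta\sqrt{\min\{\Gamma_jv,\tilde\Gamma_jv\}}+6\theta^2\omega_j(v).\tag{4.2}$$

If $v$ is replaced by $v'$, then the left side, the square root, and $\omega_j$ each change by at most $\omega_j(v-v')$. So (4.2) for $v$ implies (4.1) at $j,x,a$ for every $v'$ with $S_j(v-v')\le1/n$.

For real $y$, modify the empirical model at $x$ as follows. Every action has cost $y$, and every level-$i$ jump goes to the level-$i$ reference state. The optimal value $v_y$ of this model is independent of the samples at $x$. The function $\tilde v=\tilde v^{\tilde u}$ solves its Bellman equation for

$$y=\tilde v(x)-\sum_ir_i\big(\tilde v(\mathrm{ref}_i)-\tilde v(x)\big).$$

Thus $\tilde v=v_y$ for this $y$, and $|y|\le1+U$ by Lemma 4.1.

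Let $d=v_y-v_{y'}$. By the Bellman equations, $d-Q'd\ge(y-y')\mathbf 1_x$ when $Q'$ is the generator of a policy optimal for $y$. The reverse inequality holds for a policy optimal for $y'$. A state-by-state convex combination of the two generators gives equality, so Lemma 4.1 yields $S_j(d)\le U|y-y'|$.

It therefore suffices to have (4.2) for the functions $v_y$ with $y$ in a grid of spacing $1/(nU)$ in $[-1-U,1+U]$. This grid has at most $5nU^2$ points. The same argument, with only the actions of $u^\star$ allowed in the modified model, handles $\tilde v^{u^\star}$. The total failure probability is at most $4kNL(10nU^2+N+1)e^{-s}\le\beta$. □

**4.3. Complexity.** The empirical model need not satisfy Assumption 1. We therefore apply Lemma 3.2 in the true model to an empirical value function. This bounds the error by a small multiple of itself plus a small term, a device used for one timescale in [8].

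**Lemma 4.3.** *There is a constant $C_1$ with the following property. Suppose that $\eta_j\sqrt{H_j}\le\eta\le C_1^{-k}$ for all $j$. If $u$ is a policy for which $v=\tilde v^u$ satisfies (4.1), then $\|\tilde v^u-v^u\|_\infty\le C_1^k\eta$.*

*Proof.* Write $S_i=S_i(v)$, $b=\sum_i\eta_i^2(S_i+1)$, and $\eta'=kC_0^k\eta$. We may assume $\eta'\le1/44$. Since $v$ and $G$ take values in $[0,1]$ and $\tilde Qv=v-G$,

$$B_j:=\|\tilde Q_jv\|_\infty\le1+\sum_{i>j}S_i.$$

Consider the true model restricted to levels $1,\dots,j$, with a discount rate $\lambda$. We use two choices: $\lambda=r_j/\tau_j$ when $h_j=\tau_j$, and $\lambda=1$ when $j=k$. In both cases the assumptions of section 2.2 hold, and the products (1.1) are at most the original $H_i$.

Let $\nu_x$ be the occupation measure of this model from $x$, and let $\xi_j=(\tilde Q_j-Q_j)v$. By (4.1) and Lemma 3.2,

$$\|\xi_j\|_{\nu_x}\le b+\eta'\big(\lambda\omega_j(v)+B_j+\|\xi_j\|_{\nu_x}\big).$$

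Hence

$$\|\xi_j\|_{\nu_x}\le2b+2\eta'\big(\lambda\omega_j(v)+B_j\big).\tag{4.3}$$

We first bound $b$. Suppose that $h_j=\tau_j$, and take $\lambda=r_j/\tau_j$. An exponential time of rate $\lambda$ exceeds $1/\lambda$ with probability $1/e$. So for $x,y$ in one level-$j$ block, the total variation distance between $\nu_x$ and $\nu_y$ is at most $1-1/(2e)$. The identity $v(x)=\nu_x(v)-\nu_x(Q_jv)/\lambda$ now gives

$$\lambda\omega_j(v)\le4e\max_x\nu_x(|Q_jv|)\le11\Big(B_j+\max_x\|\xi_j\|_{\nu_x}\Big).$$

With (4.3) this yields $\lambda\omega_j(v)\le44(B_j+b)$, and so

$$S_j\le44h_j\Big(1+b+\sum_{i>j}S_i\Big).\tag{4.4}$$

If instead $h_j=r_j/r_{j+1}$, then (4.4) follows from $\omega_j\le\omega_{j+1}$ for $j<k$, and from $\omega_k(v)\le1$ for $j=k$.

Downward induction gives $S_j+1\le45^kH_j(1+b)$. Thus $b\le k45^k\eta^2(1+b)$, and so $b\le2k45^k\eta^2$ when $C_1$ is large.

Finally take $j=k$ and $\lambda=1$. Since $v-Qv=G+\xi_k$, we have $v(x)-v^u(x)=\nu_x(\xi_k)$. By (4.3) this is at most $2b+4\eta'$ in absolute value, which proves the lemma. □

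**Theorem 4.4.** *There is a constant $C$ such that the following holds under the assumptions of section 2.2. Let $\delta\in(0,1]$ and $\beta\in(0,1/2]$. Algorithm 1 with*

$$n_j=\Big\lceil C^k\,\frac{H_j}{\delta^2}\log\frac{NLH_1}{\delta\beta}\Big\rceil$$

*returns a $\delta$-optimal policy with probability at least $1-\beta$. It makes $NLn_j$ calls to simulator $j$.*

*Proof.* Let $\iota$ denote the logarithm in the statement. The number $s$ of Lemma 4.2 is $O(k^2\iota\log C)$. For large $C$ we therefore have $\eta_j\sqrt{H_j}\le\delta/(2C_1^k)$ for all $j$. On the event of Lemma 4.2, two applications of Lemma 4.3 give

$$v^{\tilde u}\le\tilde v^{\tilde u}+\delta/2\le\tilde v^{u^\star}+\delta/2\le v^\star+\delta.\qquad\square$$

## 5. A lower bound at every timescale.

Both of our examples reduce to one testing problem. There are $B$ sites, each with $L\ge2$ actions, of which one is *good*. Sampling a good action gives a draw from a law $p_1$. Sampling any other action gives a draw from $p_0$. The next lemma is the standard change of measure argument for bandits [2].

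**Lemma 5.1.** *Suppose that $\mathrm{KL}(p_0\|p_1)\le\chi$. Suppose that, for every placement of the good actions, an algorithm identifies at least $15/16$ of them with probability at least $9/10$ and uses at most $M$ samples in expectation. Then $M\ge BL/(96\chi)$.*

*Proof.* Place the good actions independently and uniformly. The expected fraction of wrong answers is at most $1/16+1/10<1/6$. The expected fraction of sites sampled more than $M'=12M/B$ times is at most $1/12$. So at some fixed site the algorithm is right, and takes at most $M'$ samples, with probability at least $3/4$.

Treat the other sites as internal randomness, and stop without an answer before exceeding $M'$ samples at this site. Let $\mathbb P_a$ be the law of the run when $a$ is good. Let $\mathbb P_0$ be its law when every action at the site has law $p_0$. If $N_a$ counts the samples of action $a$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\chi\,\mathbb E_0N_a$. Pinsker's and Jensen's inequalities give

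$$\frac34\le\frac1L\sum_a\mathbb P_a(\text{answer }a)\le\frac1L+\sqrt{\frac{\chi M'}{2L}}.$$

Hence $M'\ge L/(8\chi)$. □

In the following example a rare jump at level $j$ leads to a state where the process lingers. A jump of the next level may find it there and move it to a state where it lingers longer still. Level $i$ multiplies the occupation probability by about $h_i$.

**Theorem 5.2.** *Let $N\ge2k$, $L\ge2$, $\delta\le2^{-8}$, and $h_i\ge8$ for all $i$. Fix $j$. Every algorithm that is $\delta$-correct on the models with these parameters makes, on one of them, at least*

$$c\,4^{-(k-j)}\,\frac{NLH_j}{\delta^2}$$

*calls to simulator $j$ in expectation. This holds even if it is given all the kernels $P_i$ with $i\ne j$.*

*Proof.* The states are a set $\mathcal B$ of $B=N-k$ base states and $z_1,\dots,z_k$. The level-$i$ blocks are $\mathcal B\cup\{z_1,\dots,z_i\}$ and the remaining singletons. The cost is 1 at $z_k$ and 0 elsewhere. To *reset* means to move to a uniformly random base state. A level-$i$ jump acts as follows.

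- At a base state $x$ it resets, except that for $i=j$ it moves to $z_j$ with probability $p(x,a)\le1/2$.
- At $z_l$ with $l\le i$ it resets with probability $1/h_i$. Otherwise it moves to $z_i$ if $l=i-1$, and stays if $l\neq i-1$.
- At $z_l$ with $l>i$ it stays.

Put $\lambda_i=r_i/h_i$. Under $Q_i$, every state of the large level-$i$ block resets at rate at least $\lambda_i\ge r_i/\tau_i$. Coupling these resets verifies Assumption 1.

Let $\mu_i$ be one plus the rate of leaving $z_i$. Then $\mu_k=1+\lambda_k$, and $\mu_i\le1+\sum_{l\ge i}\lambda_l+r_{i+1}$ for $i<k$. Since $\lambda_i\ge r_{i+1}\ge8\lambda_{i+1}$ and $\lambda_k\ge1$, we have $\mu_i\le3\lambda_i$.

Fix a policy $u$, and let $\nu$ be its occupation measure from the uniform law on $\mathcal B$. All base states have the same total jump rate and are entered uniformly, so $\nu$ is uniform on $\mathcal B$. The states $z_l$ with $l<j$ are never reached. If $\bar p$ is the average of $p(x,u(x))$ over $\mathcal B$, the balance equations are

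$$\mu_j\nu(z_j)=r_j\bar p\,\nu(\mathcal B),\qquad\mu_i\nu(z_i)=(r_i-\lambda_i)\,\nu(z_{i-1})\quad(i>j).$$

Thus $\nu(z_i)=\kappa_i\bar p\,\nu(\mathcal B)$, where the $\kappa_i$ depend on neither $u$ nor $p$. They satisfy $\kappa_j\ge h_j/3$ and $\kappa_i/\kappa_{i-1}\ge(h_i-1)/3\ge h_i/4\ge2$. Their sum $K=\kappa_j+\dots+\kappa_k$ obeys

$$2\le4^{-(k-j+1)}H_j\le K\le2\kappa_k.$$

The average of $v^u$ over $\mathcal B$ is

$$\nu(z_k)=\frac{\kappa_k}{K}\cdot\frac{K\bar p}{1+K\bar p}.\tag{5.1}$$

Put $\gamma=256\delta\le1$. At each base state let one good action have $p=1/(2K)$, and let the others have $p=(1+\gamma)/(2K)$. If $u$ misses a fraction $\phi$ of the good actions, then $K\bar p=(1+\gamma\phi)/2\le1$. So (5.1) exceeds its value at $\phi=0$ by at least $\gamma\phi/16=16\delta\phi$. A $\delta$-optimal policy therefore has $\phi\le1/16$.

Only level-$j$ samples at base states depend on the good actions. The bound $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$ lets us take $\chi=\gamma^2/K$. Lemma 5.1 with $B\ge N/2$ completes the proof. □

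**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, the following hold in the worst case.*

(a) *For $k=2$ and $\tau_2=\infty$, order $NL\min\{r,\tau w\}/\delta^2$ fast samples and order $NLw/\delta^2$ slow samples are necessary, even when the coarse model has two states.*

(b) *In the same setting, an algorithm that can sample only the combined kernel $(rP_1+wP_2)/(r+w)$ needs order $NLr/\delta^2$ samples.*

(c) *With $2k$ states, two actions, and $\tau_i=8$ for all $i$, order $2^k/\delta^2$ samples are necessary, however well the scales are separated.*

*Proof.* For $k=2$ the example has two level-1 blocks, which gives (a). A sample of the combined kernel can be produced by calling the slow simulator with probability $w/(r+w)$ and the fast one otherwise. So the slow bound in (a) gives (b). For (c), take $j=1$ and $H_1=8^k$. □

The two blocks in (a) can be given equal sizes, as in [5]. It suffices to replace $z_2$ by identical copies among which the fast jumps are uniform.

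## 6. Blocks with bounded diameter.

In this section $k=2$ and $\tau_2=\infty$. Following [6], we say that the blocks have *diameter at most $D$* if, for any $x,y$ in one level-1 block, some policy takes the chain $P_1$ from $x$ to $y$ in at most $D$ expected steps. We allow $\tau,D\in[2,\infty]$, give both to the algorithm, and put

$$H=\min\{r,\tau w,Dw^{3/2}\}.$$

**6.1. Upper bound.** Only the sample sizes in Algorithm 1 need to change.

**Theorem 6.1.** *Suppose that the blocks have diameter at most $D$. Let $\delta\in(0,1]$, $\beta\in(0,1/2]$, and $\iota=\log(NLH/(\delta\beta))$. Algorithm 1 with $n_1=\lceil CH\iota/\delta^2\rceil$ and $n_2=\lceil Cw\iota/\delta^2\rceil$ returns a $\delta$-optimal policy with probability at least $1-\beta$.*

*Proof.* By Theorem 4.4 we may assume that $H=Dw^{3/2}\le r$. For large $C$, both $\eta_1\sqrt H$ and $\eta_2\sqrt w$ are at most $\eta=\delta/200$.

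For each state $y$, let $\psi_y$ be the minimal expected number of fast steps to $y$, extended by zero outside its block. We work on the event of Lemma 4.2, applied with $v^\star$ and these $N$ functions.

We first bound the empirical diameter. Let $\psi=\psi_y$. Some policy has $(P_1-I)\psi=-1$ on the block, except at $y$. Put $\varphi=\psi-\psi^2/(4D)$, which takes values in $[0,D]$. At those states, (4.1) gives

$$\begin{aligned}(\tilde P_1-I)\varphi&=\Big(1-\frac{\psi}{2D}\Big)(\tilde P_1-I)\psi-\frac{\tilde\Gamma_1\psi}{4D}\\&\le-\frac12+\eta_1\sqrt{\tilde\Gamma_1\psi}+2\eta_1^2D-\frac{\tilde\Gamma_1\psi}{4D}\le-\frac12+3\eta_1^2D\le-\frac14.\end{aligned}$$

By optional stopping, the empirical blocks have diameter at most $4D$.

Let $v$ be the optimal value of either model, true or empirical. By its Bellman equation, the fast generator of that model applied to $v$ is at least $-1-w\ge-2w$ under every action. Steering between two states of a block and using optional stopping gives $S_1(v)\le8Dw$. Also $S_2(v)\le w$.

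Let $u$ be the corresponding optimal policy, $u^\star$ or $\tilde u$. For the rest of the proof, $Q$, $\Gamma_j$, and $\nu$ refer to the *other* model under $u$. Define $\xi$ by $v-Qv=G+\xi$, so that $\xi$ is the difference of the two generators applied to $v$. The two values of $u$ at the initial state of $\nu$ differ by $\nu(\xi)$. Put $Z=1+\|\xi\|_\nu$, and note that $\|Qv\|_\nu\le Z$.

Lemma 3.1 applies to both models. At level 2 it gives $w\,\nu(\Gamma_2v)\le2+2Z\le4Z^2$. Hence

$$w\big\|\sqrt{\Gamma_2v}\big\|_\nu\le2\sqrt w\,Z,\qquad\|Q_1v\|_\nu\le3\sqrt w\,Z.$$

At level 1, subtract from $v$ its minimum on each block. The resulting function is at most $8Dw/r$, so (3.1) gives

$$r^2\nu(\Gamma_1v)\le128H^2/r+48HZ\le176HZ^2.$$

By (4.1), $\|\xi\|_\nu\le16\eta(1+\|\xi\|_\nu)+11\eta^2$, and therefore $\|\xi\|_\nu\le\delta/2$. This holds for both $\tilde u$ and $u^\star$, and we conclude as in Theorem 4.4. □

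**6.2. Lower bound.** In the example, a fast sign steers a slow random walk over about $\sqrt w$ blocks. The controller has a shortcut that changes the sign quickly, so the diameter is small. Using the shortcut risks a slow transition to a failure state, so good policies may mix much more slowly than the diameter suggests.

**Theorem 6.2.** *Let $w\ge16$, $N\ge5\sqrt w$, $L\ge3$, and $\delta\le2^{-13}$. Every algorithm that is $\delta$-correct on the models with parameters $r,w,\tau$ and diameter at most $D$ makes, on one of them, at least $cNLH/\delta^2$ fast calls in expectation. This holds even if $P_2$ is known and every block is irreducible under every policy.*

*Proof.* Put

$$\ell=\lfloor\sqrt w\rfloor,\quad\frac1q=\min\Big\{\frac rw,\tau,\frac{D\ell}4\Big\},\quad q_0=\max\Big\{q,\frac1D\Big\},\quad\gamma=\frac{2^{11}\delta}{\ell}.$$

Then $q\le1/2$, $rq\ge w$, $q_0/q\le\ell/4$, and $\gamma\le1/(4\ell)$.

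*The model.* For $-\ell\le i\le\ell$ there is a block $\{(i,+),(i,-)\}$ with cost $g(i)=(i+\ell)/(4\ell)$. There is also a two-state failure block with cost 1. The failure block and the blocks $i=\pm\ell$ are never left, and a fast jump in them changes the state with probability $1/2$.

At $(i,\sigma)$ with $|i|<\ell$ there are $L-1$ ordinary actions and one shortcut.

- Under an ordinary action, a slow jump moves to block $i+\sigma$ with a fresh uniform sign. A fast jump flips the sign with probability $q$, except at the *sites* $(i,+)$ with $|i|\le\ell/2$. At a site, one good action flips with probability $q$ and the others with probability $(1-\gamma)q$.
- Under the shortcut, a fast jump flips the sign with probability $q_0$, and a slow jump moves to the failure block.

The diameter is at most $D$. The two flip probabilities in a block are positive and sum to at least $1/\tau$, so Assumption 1 holds. Take $\lfloor N/(4\ell+4)\rfloor$ disjoint copies, each with its own good actions, and make the leftover states absorbing singletons. Each copy has at least $\ell$ sites, so there are $B\ge N/10$ sites in all.

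*Policies without shortcuts.* Fix such a policy and one copy. Let $v$ be its value, and let $F(i)$ be the average of $v(i,\pm)$. Let $q_i$ be the flip probability chosen at $(i,+)$. Starting from a uniform sign, the probability of $+$ at an exponential time of rate $1+w$ is

$$\pi_i=\frac{(1+w)/2+rq}{1+w+rq+rq_i}.$$

Thus $1-\gamma\le(1-\pi_i)/\pi_i\le1$. At a site where the good action is missed, $2\pi_i-1\ge\gamma/4$. Everywhere else $\pi_i=1/2$. For $|i|<\ell$,

$$(1+w)F(i)=g(i)+w\big(\pi_iF(i+1)+(1-\pi_i)F(i-1)\big).$$

The function $e=F-g$ vanishes at $\pm\ell$. Since $g$ is linear and increasing and $\pi_i\ge1/2$, the minimum principle gives $e\ge0$. If no good action is missed, then $e=0$.

With $d_i=F(i+1)-F(i)$, the equation becomes

$$\pi_id_i-(1-\pi_i)d_{i-1}=e(i)/w.\tag{6.1}$$

We have $d_{-\ell}\ge1/(4\ell)\ge d_{\ell-1}$. By (6.1), all the $d_i$ are positive and $d_i\ge(1-\gamma)d_{i-1}$. Since $(1-\gamma)^{2\ell}\ge1/2$,

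$$\frac1{8\ell}\le d_i\le\frac1{2\ell}.\tag{6.2}$$

Suppose that the policy is $\delta$-optimal, so that $e\le\delta$. By (6.1) and (6.2),

$$2e(i)-e(i-1)-e(i+1)=(2\pi_i-1)(d_i+d_{i-1})-\frac{2e(i)}w\ge\frac{2\pi_i-1}{4\ell}-\frac{2\delta}w.$$

Multiply by $(\ell-|i|)/2$ and sum over $|i|<\ell$. The left side sums to $e(0)$. If $R$ good actions are missed in this copy, we obtain

$$\delta\ge\frac{R\gamma}{64}-\frac{\delta\ell^2}w.$$

Hence $R\le128\delta/\gamma=\ell/16$.

*Shortcuts do not help.* Given any policy $u$, replace its shortcuts by a fixed ordinary action, and let $v$ be the value of the new policy. Outside the failure block, $v\le1/2$ on each copy. Subtracting the value equations at $(i,+)$ and $(i,-)$ and using (6.2) gives

$$0\le v(i,+)-v(i,-)=\frac{w(d_i+d_{i-1})}{1+w+rq+rq_i}\le\frac{w}{\ell rq}.$$

Under the shortcut, therefore,

$$G+Qv-v\ge-\frac12+\frac w2-\frac{q_0w}{q\ell}\ge0.$$

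It follows that $v\le v^u$, so the replacement preserves $\delta$-optimality.

Every $\delta$-optimal policy thus identifies at least $15/16$ of the good actions. Lemma 5.1, with $L-1$ actions and $\chi=2q\gamma^2$, shows that at least $cNL\ell^2/(q\delta^2)$ fast samples are needed. Finally, $\ell^2/q\ge cH$. □

The slow sample size in Theorem 6.1 is also optimal up to its logarithm, for $w\ge8$, $N,L\ge2$, and $\delta\le2^{-8}$. To see this, take singleton fast blocks and apply Theorem 5.2 with one timescale of rate $w$.

## 7. Discussion.

The conclusion of Ho and Parpas that conditioning matters more than dimension has a sharp counterpart for simulation. With separate simulators and uniformly mixing blocks, the fast horizon of order $1/\epsilon$ can be replaced by $\tau w$ whenever that is smaller. In the parameter range of Theorem 5.2, no algorithm does better in order. In the worst case, the small number of coarse states saves nothing. The algorithm extends directly to more timescales, but the cost must multiply with each one.

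Our bounds count simulator calls. They do not restrict algorithms that read the transition rates, and we have not tried to minimize the arithmetic needed to solve the empirical model. For growing $k$, a factor $C^k$ separates Theorems 4.4 and 5.2. We have determined the effect of the diameter only for two timescales and $N\ge5\sqrt w$. Smaller state spaces and deeper hierarchies remain open.

## REFERENCES

[1] A. Agarwal, S. Kakade, and L. F. Yang, *Model-based reinforcement learning with a generative model is minimax optimal*, in Proc. COLT, 2020.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput., 32 (2002), pp. 48–77.

[3] M. G. Azar, R. Munos, and H. J. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Mach. Learn., 91 (2013), pp. 325–349.

[4] W. E, D. Liu, and E. Vanden-Eijnden, *Nested stochastic simulation algorithm for chemical kinetic systems with disparate rates*, J. Chem. Phys., 123 (2005), 194107.

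[5] C. P. Ho and P. Parpas, *Singularly perturbed Markov decision processes: A multiresolution algorithm*, SIAM J. Control Optim., 52 (2014), pp. 3854–3886.

[6] T. Jaksch, R. Ortner, and P. Auer, *Near-optimal regret bounds for reinforcement learning*, J. Mach. Learn. Res., 11 (2010), pp. 1563–1600.

[7] Y. Jin and A. Sidford, *Towards tight bounds on the sample complexity of average-reward MDPs*, in Proc. ICML, 2021.

[8] G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei, *Settling the sample complexity of model-based offline reinforcement learning*, Ann. Statist., 52 (2024), pp. 233–260.

[9] G. Li, Y. Wei, Y. Chi, and Y. Chen, *Breaking the sample size barrier in model-based reinforcement learning with a generative model*, arXiv:2005.12900, 2020.

[10] D. Paulin, *Concentration inequalities for Markov chains by Marton couplings and spectral methods*, Electron. J. Probab., 20 (2015), no. 79.

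[11] C. Pla, H. Richard, M. Abeille, and V. Perchet, *Minimax PAC bounds for learning in exogenous contextual MDPs*, arXiv:2606.25170, 2026.

[12] S. Wang, J. Blanchet, and P. Glynn, *Optimal sample complexity of reinforcement learning for mixing discounted Markov decision processes*, arXiv:2302.07477, 2023.

[13] Y. Wang and D. R. Jiang, *Faster reinforcement learning by freezing slow states*, arXiv:2301.00922, 2023.

[14] G. Yin and Q. Zhang, *Continuous-Time Markov Chains and Applications*, Springer, New York, 2013.

[15] M. Zurek and Y. Chen, *Span-based optimal sample complexity for weakly communicating and general average reward MDPs*, in Proc. NeurIPS, 2024.

[16] M. Zurek and Y. Chen, *The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis*, in Proc. ALT, 2025.

[17] M. Zurek and Y. Chen, *Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL*, arXiv:2611.19566, 2026.
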